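# Exact Asymptotics for the Maximum-Likelihood Learning of Markov Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the Chow–Liu algorithm returns a wrong tree from $n$ independent samples of a strictly positive tree distribution $P$ on an alphabet of size $k$. Tan, Anandkumar, Tong and Willsky found its exponent $K_P$ and bounded the remaining factor by a polynomial of degree $k^4$. We determine that factor. For every tree, every $k$ and almost every $P$, the error probability is $(C_P+o(1))\,n^{-1/2}e^{-nK_P}$, and we give a formula for $C_P$. For every $P$, the factor lies between constant multiples of $n^{-1/2}$ and $n^{(k-1)(k+3)/2}$, and the leading term $k^2/2$ of this degree cannot be lowered. We also bound $K_P$ from below by convex programs on three adjacent nodes. The bound is exact under a checkable condition, which covers reversible Markov processes on trees. Under that condition, a finite-sample bound holds with no polynomial factor.

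**Index Terms:** Chow–Liu algorithm, error exponent, exact asymptotics, large deviations, tree-structured distributions.

## I. Introduction

Trees are among the few graphical models whose structure can be fitted efficiently by maximum likelihood (ML). The ML tree is a maximum-weight spanning tree for the empirical mutual informations [1], and it is consistent [2]. Let $\mathcal A_n$ be the event that this tree is wrong. For $d$ variables with $k$ values each, the main theorem of Tan, Anandkumar, Tong and Willsky [3, Thm. 5] identifies a constant $K_P$ such that

$$-\frac1n\log\mathbb P(\mathcal A_n)\to K_P,\qquad \mathbb P(\mathcal A_n)\le\frac{(d-1)^2(d-2)}2\binom{n+1+k^4}{n+1}e^{-nK_P}.\tag{1}$$

Even for binary data, the factor in (1) has order $n^{16}$. Moreover, $K_P$ is given by non-convex programs. Finding better approximations of $\mathbb P(\mathcal A_n)$ is posed as an open problem in [3]. What is the true factor in front of $e^{-nK_P}$? How large can it be? When can the exponent be computed by convex optimization?

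### A. Main Contributions

First, we prove that for almost every tree distribution,

$$\mathbb P(\mathcal A_n)=(C_P+o(1))\,n^{-1/2}e^{-nK_P},$$

and we find the share of each wrong tree in this probability (Theorem 5). No symmetry, homogeneity or side information is assumed.

Second, we bound the factor from both sides for every $P$ (Theorem 6). The degree $k^4$ in (1) drops to $(k-1)(k+3)/2$. When $4$ divides $k$, some distributions require degree at least $k(k-3)/2$. In particular, "almost every" cannot be replaced by "every" above.

Third, we identify a class of *subcritical* distributions for which $K_P$ has a convex, three-node formula and the exact asymptotics hold without exceptions (Theorem 7). Outside this class, the most likely wrong edge can join the two ends of an arbitrarily long chain (Proposition 9).

### B. Related Work

The closest work is that of Tandon, Tan and Zhu [4]. They obtained exact asymptotics, with relative error $o(1/n)$, for homogeneous zero-field Ising trees, and remarked that homogeneity can be relaxed. Their learner knows the model class and uses agreement counts as weights, so each comparison of weights is a scalar random walk. For the Chow–Liu weights on those models they determined the exponent. We treat the Chow–Liu weights themselves, for general discrete models.

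Reductions to three adjacent nodes appear in [4] and, for an approximate Gaussian exponent, in [5]. The sample-complexity bounds of [6]–[8] do not attain the exponent $K_P$. Refined bounds on types [9] lower the degree in (1) to about $k^4/2$.

The factor $n^{-1/2}$ goes back to Bahadur and Rao [10], and determinant corrections for curved boundaries are classical [11], [12]. Such formulas presuppose a nondegenerate minimizer on a smooth boundary. Here the minimizer may lie on a face of the simplex, and nondegeneracy has to be proved. Using Sard's theorem for this purpose is a known idea [13]. The difficulty is that $P$ varies only within the low-dimensional family of tree models, while the constraint cannot be perturbed at all.

We also use the Fourier proof of local limit theorems [14], Csiszár's treatment of convex sets of types [15], and inequalities from [16] and [17]. Our convex formula is modeled on Gallager's exponent and its critical rate [18]. Comparing mutual informations along a path by the chain rule is done in [8].

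### C. Paper Outline

Section II states the problem. Section III treats a single comparison of empirical mutual informations, and Section IV treats the error probability. Section V gives the convex formula, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Statement

### A. Graphical Models

Let $|\mathcal X|=k\ge2$, and let $T$ be a spanning tree on $d\ge3$ nodes. Let $\mathcal D(T)$ consist of the strictly positive distributions on $\mathcal X^d$ that are Markov on $T$ and have no edge marginal of product form. Throughout, $P\in\mathcal D(T)$. "Almost every" refers to Lebesgue measure on the root marginal and the transition matrices.

We write $R_A$ for a marginal of $R$, and $I(R_e)$ for the mutual information of a node pair $e$. Logarithms are natural, and $a_n\sim b_n$ means $a_n/b_n\to1$. Positive constants $c,C$ may depend on $P$ but not on $n$.

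### B. Problem Statement

Let $\hat P$ be the type of $n$ independent samples from $P$. The tree $T_{\rm ML}$ maximizes $\sum_eI(\hat P_e)$, with ties broken arbitrarily. We seek the asymptotics of the probability of $\mathcal A_n=\{T_{\rm ML}\ne T\}$.

A *swap* $\tau=(e,e')$ consists of a non-edge $e'$ and an edge $e$ on the path of $T$ joining its endpoints. Replacing $e$ by $e'$ gives a tree $T_\tau$. There are $N_T\le(d-1)^2(d-2)/2$ swaps. We label the endpoints in path order as

$$U-X-Y-V,\qquad e=\{X,Y\},\quad e'=\{U,V\},\quad U\ne X,$$

where $Y=V$ is allowed. A swap is *local* if its path has two edges. Define

$$h_\tau(R)=I(R_{e'})-I(R_e),\qquad J_\tau=\min\{D(R\|P):h_\tau(R)\ge0\}.\tag{2}$$

The exponent in (1) is $K_P=\min_\tau J_\tau$. We call $\tau$ *dominant* if $J_\tau=K_P$, and we call a minimizer in (2) an *optimizer* of $\tau$.

A positive channel is a mixture of a constant channel and another channel. Convexity and data processing therefore give $h_\tau(P)<0$, so $J_\tau>0$.

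If $T_{\rm ML}$ contains a non-edge $e'$, deleting it defines a cut. Some edge $e$ on the path of $e'$ crosses this cut, and maximality gives $h_{(e,e')}(\hat P)\ge0$. Thus

$$\bigcup_\tau\{h_\tau(\hat P)>0\}\subseteq\mathcal A_n\subseteq\bigcup_\tau\{h_\tau(\hat P)\ge0\}.\tag{3}$$

We use freely the method-of-types bound $\mathbb P(\hat P\in\mathcal K)\le(n+1)^{k^d}\exp(-n\inf_{\mathcal K}D(\cdot\|P))$.

## III. Exact Asymptotics for Empirical Mutual Information

Fix a swap and drop the subscript $\tau$. Let $Q$ have support $\Omega$. Inner products are taken in $L^2(Q)$, and $\Pi_A$ denotes conditional expectation given the coordinates in $A$. With $s_{ij}=\log\frac{Q_{ij}}{Q_iQ_j}$, put

$$g=s_{e'}-s_e,\qquad M=(\Pi_{e'}-\Pi_U-\Pi_V)-(\Pi_e-\Pi_X-\Pi_Y).$$

For $R$ supported in $\Omega$, write $D_A=D(R_A\|Q_A)$. Then

$$h(R)=\mathbb E_Rg+\beta(R),\qquad \beta(R)=(D_{e'}-D_U-D_V)-(D_e-D_X-D_Y).\tag{4}$$

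For $R=Q(1+f)$ we have $\beta(R)=\frac12\langle f,Mf\rangle+O(\|f\|^3)$. If $Q=Pe^{E+\lambda g}$ on $\Omega$ for constants $E$ and $\lambda$, then (4) gives

$$D(R\|P)-\lambda h(R)=E+D(R\|Q)-\lambda\beta(R).\tag{5}$$

Let $\sigma^2=\operatorname{Var}_Q g$ and $\mathcal H=\{1,g\}^\perp$. Let $M_0$ be the compression of $M$ to $\mathcal H$, that is, $M$ followed by orthogonal projection onto $\mathcal H$.

**Lemma 1 (Structure of Optimizers).** *Every optimizer $Q$ has the following properties.*

(a) *The node marginals and $Q_e$ are strictly positive, and $\Omega=\{z:Q_{e'}(z_{e'})>0\}$.*

(b) *$I(Q_e)=I(Q_{e'})>0$, $\sigma>0$ and $M_0\ne0$.*

(c) *There is a unique $\lambda>0$ with $Q=Pe^{J+\lambda g}$ on $\Omega$. If $\Omega\ne\mathcal X^d$, then $\lambda\ge1$.*

*Proof:* See Appendix A. ∎

*Remark 1.* By the chain rule, an optimizer has the same conditional law as $P$ given the coordinates in $e\cup e'$. Also, $M$ annihilates the orthogonal complement of the functions of these coordinates. Hence $\lambda$, $\sigma$ and the nonzero eigenvalues of $M_0$ can be computed on any set of nodes containing $e\cup e'$.

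For local swaps, part (c) has a converse.

**Lemma 2 (Certificate of Optimality).** *Let the swap be local. Suppose that $Q$ is strictly positive and $Q=Pe^{E+\lambda g}$ with $0\le\lambda\le1$. Then, for all $R$,*

$$D(R\|P)-\lambda h(R)\ge E+(1-\lambda)D(R\|Q).$$

*If also $h(Q)=0$, then $J=E$ and $Q$ is an optimizer, the only one when $\lambda<1$.*

*Proof:* Since $Y=V$, we have $\beta(R)\le D_{UY}-D_U\le D(R\|Q)$. Apply (5). ∎

**Definition 1 (Regular and Lattice Optimizers).** An optimizer is *regular* if $\mathrm{Id}-\lambda M_0$ is positive definite and either $\Omega=\mathcal X^d$ or $\lambda>1$. It is *lattice* if $g$ takes values in some set $a+b\mathbb Z$, in which case we take $b>0$ maximal.

For a regular non-lattice optimizer, put

$$c_n(Q)=\frac1{\lambda\sigma\sqrt{2\pi\det(\mathrm{Id}-\lambda M_0)}}.\tag{6}$$

Let $\xi$ be standard Gaussian on $\mathcal H$, and let $\Gamma=\frac12\langle\xi,M_0\xi\rangle$. For a regular lattice optimizer, put

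$$c_n(Q)=\frac b{\sigma\sqrt{2\pi}}\sum_{s\in na+b\mathbb Z}e^{-\lambda s}\Pr(\Gamma\ge-s).\tag{7}$$

We have $\mathbb Ee^{\lambda\Gamma}=\det(\mathrm{Id}-\lambda M_0)^{-1/2}$. Summing a geometric series therefore shows that the ratio of (7) to (6) lies between $\lambda b/(e^{\lambda b}-1)$ and $\lambda b/(1-e^{-\lambda b})$.

**Theorem 3 (Exact Crossover Probability).** *If all optimizers of a swap are regular, then there are finitely many, and*

$$\mathbb P(h(\hat P)>0)\sim\mathbb P(h(\hat P)\ge0)\sim n^{-1/2}e^{-nJ}\sum_Qc_n(Q).$$

*Proof (Sketch):* Samples outside the support of an optimizer contribute negligibly when $\lambda>1$. On the support, we change measure to $Q$ and apply a local limit theorem to (4). The full proof is in Appendix B. ∎

## IV. Exact Asymptotics for Structure Learning

### A. Dominant Error Trees

It is shown in [3] that some tree $T_\tau$ attains the exponent. To find the constant, we need simultaneous crossovers to have a strictly larger exponent.

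**Proposition 4 (Separation of Swaps).** *No distribution is an optimizer of two distinct swaps. Consequently, for some $\eta>0$, the probability that $h_\tau(\hat P)\ge0$ for two distinct swaps is $O(e^{-n(K_P+\eta)})$.*

*Proof:* See Appendix C. ∎

### B. The Error Probability

**Theorem 5 (Exact Error Probability).** *Fix $T$, $k$ and any tie-breaking rule.*

(a) *If all optimizers of the dominant swaps are regular, then*

$$\mathbb P(\mathcal A_n)\sim n^{-1/2}e^{-nK_P}\sum_{\tau\text{ dominant}}\ \sum_{Q\text{ optimizer of }\tau}c_n(Q).$$

*The term belonging to $\tau$ is asymptotic to $\mathbb P(T_{\rm ML}=T_\tau)$.*

(b) *For almost every $P\in\mathcal D(T)$, all optimizers of all swaps are regular and non-lattice. Hence*

$$\mathbb P(\mathcal A_n)\sim\frac{C_P}{\sqrt n}\,e^{-nK_P},\qquad C_P=\sum_{\tau\text{ dominant}}\sum_Q\frac1{\lambda\sigma\sqrt{2\pi\det(\mathrm{Id}-\lambda M_0)}}\in(0,\infty).$$

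*Proof:* Outside the event in Proposition 4, at most one swap has $h_\tau(\hat P)\ge0$. By the argument preceding (3), the output is then $T$ or that $T_\tau$, and it is $T_\tau$ if $h_\tau(\hat P)>0$. Non-dominant swaps are exponentially negligible, so Theorem 3 gives (a).

Part (b) is proved in Appendix D. The idea is to replace two consecutive edge potentials $\mathsf A,\mathsf B$ by $\mathsf AG^{-1},G\mathsf B$. This preserves the marginal on $e'$, and for a suitable curve of matrices $G$ it makes $h$ strictly concave. That concavity substitutes for a perturbation of the constraint in Sard's theorem. ∎

### C. Bounds for Every Tree Distribution

**Theorem 6 (Range of the Prefactor).** *Let $P\in\mathcal D(T)$.*

(a) *For all $n\ge1$, $\ \mathbb P(\mathcal A_n)\le N_T\,(4n)^{(k-1)(k+3)/2}e^{-nK_P}$.*

(b) *For all large $n$, $\ \mathbb P(\mathcal A_n)\ge c\,n^{-1/2}e^{-nK_P}$.*

(c) *If $4$ divides $k$, some $P$ on three nodes satisfies $\mathbb P(\mathcal A_n)\ge c\,n^{k(k-3)/2}e^{-nK_P}$ for all large $n$.*

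*Proof (Sketch):* Fixing two marginals of the type makes the crossover set convex, which gives (a). An $\ell$-dimensional manifold of optimizers contributes at least a constant times $n^{(\ell-1)/2}e^{-nJ}$, which gives (b) and (c). The full proof is in Appendix E. ∎

## V. A Convex Formula for the Error Exponent

For a local swap $w$ with path $U-X-Y$, a stochastic matrix $W$ and $0<\lambda\le1$, define

$$\Phi_\lambda(W)=\sum_xP_X(x)\Bigg[\sum_y\Big(P_{Y|X}(y|x)\sum_uP_{U|X}(u|x)W(y|u)^\lambda\Big)^{\frac1{1+\lambda}}\Bigg]^{1+\lambda}.$$

This function is concave in $W$. Indeed, $t^\lambda$ is concave, and the $\ell^p$ functional with $p<1$ is concave and increasing on nonnegative vectors. Put $E_w(0)=0$ and

$$E_w(\lambda)=-\log\max_W\Phi_\lambda(W),\qquad G_w=\max_{0\le\lambda\le1}E_w(\lambda),\qquad G_P=\min_{w\text{ local}}G_w.$$

Appendix F shows that $E_w$ is concave, so both maximizations are convex programs.

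**Definition 2 (Subcritical Distribution).** $P$ is *subcritical* if, for every local swap with $G_w=G_P$, the maximum of $E_w$ is attained at some $\lambda<1$.

**Theorem 7 (Three-Node Formula).** *Every $P\in\mathcal D(T)$ satisfies $K_P\ge G_P>0$. If $P$ is subcritical, then:*

(a) *$K_P=G_P$, and the dominant swaps are exactly the local swaps with $G_w=G_P$.*

(b) *Each dominant swap has one optimizer, and it is regular. Thus Theorem 5(a) applies.*

(c) *The number $\bar\lambda=\max_w\min\{\lambda:E_w(\lambda)\ge G_P\}$ is less than $1$, and for all $n\ge1$,*

$$\mathbb P(\mathcal A_n)\le N_T\,(1-\bar\lambda)^{-2k^3}e^{-nK_P}.$$

*Proof (Sketch):* The function $E_w$ is the Lagrange dual of (2), and Lemma 2 closes the duality gap for $\lambda<1$. The chain rule reduces longer swaps to local ones. The full proof is in Appendix F. ∎

Call $P$ *ordered* if the neighbors of each node $i$ can be listed so that each transition matrix $P_{j|i}$ is the preceding one multiplied on the right by a stochastic matrix. For example, run a stationary, irreducible, reversible continuous-time chain along the edges, with arbitrary positive edge lengths. The transition matrices are $e^{t\mathsf L}$ in both directions, and they are ordered by $t$.

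**Corollary 8 (Ordered Models).** *Every ordered $P$ is subcritical. To compute $K_P$, one local swap per internal node $X$ suffices: take $U$ first and $Y$ last in the list of neighbors of $X$.*

*Proof:* Write $\mathsf A=P_{U|X}$ and $\mathsf B=P_{Y|X}$, and let $\mathsf N$ be stochastic. By Jensen's inequality, $\Phi_\lambda$ at $(\mathsf{AN},\mathsf B,W)$ is at most its value at $(\mathsf A,\mathsf B,\mathsf NW)$. So degrading $\mathsf A$ cannot decrease $E_w$.

The $y$-th summand in $\Phi_\lambda$ is a weighted geometric mean of $\mathsf B(y|x)$ and a power mean of $W(y|\cdot)$ of order $\lambda$. It is concave and homogeneous of degree one, hence superadditive. Replacing $(\mathsf B,W)$ by $(\mathsf{BN},W\mathsf N)$ therefore cannot decrease $\Phi_\lambda$. So degrading $\mathsf B$ cannot increase $E_w$.

The stated swap $w^*$ thus satisfies $E_{w^*}\le E_w$ for every local swap $w$ centered at $X$. For $w^*$ we have $\mathsf B=\mathsf{AN}$ for some $\mathsf N$, and $\Phi_1(\mathsf N)=1$. Hence $E_{w^*}(1)\le0<G_{w^*}$, and $E_{w^*}$ is maximal at some $\lambda^*<1$. If $G_w=G_P$, then

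$$G_P\le E_{w^*}(\lambda^*)\le E_w(\lambda^*)\le G_P,$$

so $E_w$ is also maximal at $\lambda^*$. ∎

For ordered models, at most $d-2$ values $G_w$ therefore replace the up to $\frac12\operatorname{diam}(T)(d-1)(d-2)$ non-convex programs of [3, Thm. 7].

**Example 1 (Potts Trees).** Let the marginals be uniform. Along edge $e$, keep the symbol with probability $p_e\in(1/k,1)$, and move to each other symbol with probability $p_e'=(1-p_e)/(k-1)$. For a local swap with $f=\{U,X\}$, put

$$\zeta=\mathbf 1\{y=u\}-\mathbf 1\{y=x\},\qquad \theta=\sqrt{p_e/p_e'},\qquad Q\propto P\theta^{\zeta}.$$

Then $\mathbb E_Q\zeta=0$. By symmetry, $Q_e=Q_{e'}$ and $g=b\zeta$, where

$$e^b=\theta\,\frac{p_f\theta+(k-1)p_f'}{p_f+(k-2)p_f'+p_f'\theta}>\theta.$$

Lemma 2 applies with $\lambda=(\log\theta)/b<1$. So $P$ is subcritical, and

$$K_P=-\log\Big(1-\min_{e,f\text{ adjacent}}(1-p_f)\big(\sqrt{p_e}-\sqrt{p_e'}\big)^2\Big).$$

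Since $g\in b\mathbb Z$, the sum (7) does not depend on $n$. Hence $\sqrt n\,e^{nK_P}\mathbb P(\mathcal A_n)$ has a positive limit for every such model. For $k=2$ and equal $p_e$, the exponent is that of [4].

The restriction to local swaps is not valid in general.

**Proposition 9 (Long Dominant Swaps).** *Let $k=9$, and let $T$ be a chain on $d\ge4$ nodes. On a nonempty open subset of $\mathcal D(T)$, the only dominant swap inserts the edge joining the two ends of the chain.*

*Proof:* See Appendix G. ∎

## VI. Conclusion, Extensions and Open Problems

We have determined the Chow–Liu error probability up to a factor $1+o(1)$ for almost every discrete tree distribution and for every subcritical one. On the remaining null set we have bounds on the prefactor, but not its exact order. Outside the subcritical class, evaluating $K_P$ and $C_P$ still requires solving (2), whose complexity for large $k$ we leave open. It would also be useful to quantify the $o(1)$ term as $d$ grows.

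## Appendix A: Proof of Lemma 1

*Step 1 (Support).* This step uses only that no $R$ satisfies both $h(R)\ge h(Q)$ and $D(R\|P)<D(Q\|P)$. If $R$ charges a point outside $\Omega$, then a term of order $t\log t$ gives $D((1-t)Q+tR\|P)<D(Q\|P)$ for small $t>0$. So mixing in such an $R$ must decrease $h$.

Suppose a symbol $a_0$ is unused at some node. Obtain $R$ from $Q$ by renaming a used symbol as $a_0$ at that node. Mixing with $R$ only splits a symbol by an independent coin, which changes no mutual information. This is a contradiction, so all node marginals are positive.

Next take $R=Q_{e'}\prod_{i\notin e'}Q_i$. Mixing with $R$ preserves $Q_{e'}$ and the node marginals. Since $R_e=Q_XQ_Y$, convexity shows that it does not increase the mutual information on $e$. Thus $\operatorname{supp}R\subseteq\Omega$. The reverse inclusion is clear, and (a) follows.

We record a consequence. Let $R=(1-t)R'+tR''$, where $R'$ is near $Q$ and supported on $\Omega$, and $R''$ is supported off $\Omega$. Then, uniformly,

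$$h(R)=h(R')+t\log t+O(t),\qquad D(R\|P)=D(R'\|P)+t\log t+O(t).\tag{8}$$

Indeed, $R'$ and $R''$ have disjoint supports, as do their $e'$-marginals. The other entropies in $h$ are Lipschitz near $Q$.

*Step 2 (Dependence).* If $h(Q)>0$, we could move toward $P$ and lower the divergence. So $h(Q)=0$.

Suppose both mutual informations vanish. Then $Q>0$ and $g=0$. Take $Qf=\phi(z_U)\phi(z_V)$, where $\phi\ne0$ sums to zero. This perturbation changes $Q_{e'}$ but neither $Q_e$ nor any node marginal, so $\langle f,Mf\rangle>0$. The same inequality holds on an open set of centered $f$. For each of them, both $Q(1\pm tf)$ are feasible for small $t$. The gradient of $D(\cdot\|P)$ therefore vanishes at $Q$. This gives $Q=P$, contradicting $h(P)<0$.

Thus $Q_e$ has two non-proportional rows $x,x'$. It follows that $g$ depends on the coordinate $X$, and $\sigma>0$.

*Step 3 (Multiplier).* The Lagrange condition among distributions with support $\Omega$ gives $\log(Q/P)=E+\lambda g$, with a unique $\lambda\ge0$. Taking expectations gives $E=J$. If $Q>0$, then $\lambda>0$ because $Q\ne P$.

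Otherwise, suppose $\lambda<1$, and choose $\kappa>1$ with $\lambda\kappa<1$. In (8), take $R'=Q(1+\eta g)$ with $\eta\sigma^2=\kappa t\log(1/t)$. For small $t$ we get $h(R)>0$ and $D(R\|P)<J$, a contradiction.

*Step 4 (Curvature).* For $0\ne\nu\in\mathbb R^k$, move mass $t\nu(y)$ from cell $(x',y)$ to cell $(x,y)$ of $Q_e$, for every $y$. The second derivative of $I(Q_e)$ is

$$\sum_{a\in\{x,x'\}}\Bigg[\sum_y\frac{\nu(y)^2}{Q_e(a,y)}-\frac{(\sum_y\nu(y))^2}{Q_X(a)}\Bigg]>0.\tag{9}$$

Strictness follows from Cauchy–Schwarz, since $\nu$ cannot be proportional to both rows. The move can be realized within $\Omega$ by changing only the coordinate $X$, which preserves $Q_{e'}$. The first derivative of $h$ is linear in $\nu$, so it vanishes for some $\nu\ne0$. This gives $f\in\mathcal H$ with $\langle f,Mf\rangle<0$. ∎

## Appendix B: Proof of Theorem 3

Fix a regular optimizer $Q$ and put $m=|\Omega|-1$. Choose $0<\lambda'<\lambda$, with $\lambda'>1$ if $\lambda>1$. Write $|\cdot|$ for the Euclidean norm.

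*Step 1 (A tail bound on the support).* Regularity gives

$$\langle f,(\mathrm{Id}-\lambda M)f\rangle\ge c\|f\|^2-C\langle g,f\rangle^2$$

for centered $f$. Also $h(Q(1+f))=\langle g,f\rangle+O(\|f\|^2)$. By (5), there is a ball $\mathcal N$ around $Q$, within the distributions on $\Omega$, on which

$$h(R)\ge0\ \Longrightarrow\ D(R\|P)\ge J+\lambda'h(R)+2c|R-Q|^2.\tag{10}$$

By Stirling's formula, each type $R\in\mathcal N$ has probability within constant factors of $n^{-m/2}e^{-nD(R\|P)}$.

Choose $z,z'\in\Omega$ with $g(z)>g(z')$, and group the types into lines parallel to $\delta_z-\delta_{z'}$. If $\mathcal N$ is small, $nh$ increases by at least a fixed positive constant between consecutive types on a line. So on each line, the sum of $e^{-\lambda'nh}$ over types in $\mathcal N$ with $nh\ge\kappa$ is at most $Ce^{-\lambda'\kappa}$.

The lines form an $(m-1)$-dimensional grid with mesh of order $1/n$. The sum over them of $\exp(-cn\operatorname{dist}(\text{line},Q)^2)$ is at most $Cn^{(m-1)/2}$. Hence, for all $\kappa,r\ge0$,

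$$\mathbb P\big(\hat P\in\mathcal N,\ nh(\hat P)\ge\kappa,\ n|\hat P-Q|^2\ge r\big)\le Cn^{-1/2}e^{-nJ-\lambda'\kappa-cr}.\tag{11}$$

*Step 2 (Samples outside the support).* Suppose $\Omega\ne\mathcal X^d$, and fix $1<\lambda''<\lambda'$. The distributions $R=(1-t)R'+tR''$ of (8), with $R'\in\mathcal N$ and $t\le\epsilon$, form a neighborhood of $Q$. For small $\epsilon$, (8) shows that $h(R)\ge0$ implies

$$\lambda'(1-t)h(R')\ge\lambda''t\log(1/t).\tag{12}$$

Suppose $j=nt\ge1$ samples fall outside $\Omega$. Apply (11) to the other $n-j$ samples. The contribution is at most

$$\binom njCn^{-1/2}e^{-(n-j)J}(j/n)^{\lambda''j}\le Cn^{-1/2}e^{-nJ}\Big[e^{1+J}(j/n)^{\lambda''-1}\Big]^j.$$

For small $\epsilon$ the bracket is at most $1/2$, and for fixed $j$ it tends to zero. The sum over $1\le j\le\epsilon n$ is therefore $o(n^{-1/2}e^{-nJ})$.

By (8), (10) and (12), $Q$ is an isolated optimizer. When $Q>0$, this follows from (10) alone. The set of optimizers is compact, so it is finite. Types with $h\ge0$ outside their neighborhoods contribute $O(e^{-n(J+\eta)})$ for some $\eta>0$.

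*Step 3 (A local limit theorem).* Draw the samples from $Q$, and put

$$S_n=n\mathbb E_{\hat P}g,\qquad \xi_n=\sqrt n(\hat P/Q-1).$$

Let $\mu_n$ be $\sigma\sqrt{2\pi n}$ times the law of $(S_n,\xi_n)$. Let $\gamma$ be the standard Gaussian law on $\mathcal H$. For centered $\theta$, write $\varphi(\theta)=\mathbb E_Qe^{i\theta}$, and let $\theta_0$ be the projection of $\theta$ onto $\mathcal H$.

Suppose $Q$ is non-lattice. Let $F(s)=\frac1{2\pi}\int\hat F(t)e^{its}dt$, with $\hat F$ continuous and compactly supported. Then

$$\int F(s)e^{i\langle\theta,\xi\rangle}d\mu_n=\frac{\sigma\sqrt n}{\sqrt{2\pi}}\int\hat F(t)\,\varphi\Big(tg+\frac\theta{\sqrt n}\Big)^ndt\ \longrightarrow\ \hat F(0)e^{-\|\theta_0\|^2/2}.$$

To see this, note that the range $|t|\ge\delta$ is exponentially negligible, since $|\varphi(tg)|<1$ for $t\ne0$. On $|t|<\delta$, substitute $t=u/\sqrt n$. The $n$-th power tends to $e^{-\|ug+\theta\|^2/2}$ and is dominated by $e^{-\|ug+\theta\|^2/4}$.

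Take $F(s)=F_0(s)e^{i\omega s}$, where $F_0(s)=\operatorname{sinc}^2s+\operatorname{sinc}^2(\sqrt2s)>0$. Lévy's continuity theorem gives weak convergence of $F_0\mu_n$. Hence $\mu_n\to ds\otimes\gamma$ vaguely.

In the lattice case, let $s_n\in na+b\mathbb Z$ be bounded. Repeat the calculation with $\hat F(t)=be^{-its_n}\mathbf 1\{|t|\le\pi/b\}$. Now $F(S_n)=\mathbf 1\{S_n=s_n\}$, and we obtain $\mu_n(\{s_n\}\times\cdot)\to b\gamma$ weakly.

*Step 4 (Conclusion).* On $\Omega^n$ we have $P^n/Q^n=e^{-nJ-\lambda S_n}$. On $n|\hat P-Q|^2\le r$, (4) gives, uniformly,

$$nh(\hat P)=S_n+\tfrac12\langle\xi_n,M\xi_n\rangle+o(1).$$

Apply Step 3 on the bounded region where, in addition, $0\le nh\le\kappa$. In the lattice case, work along subsequences on which $na$ converges modulo $b$. The boundary of the limiting region is null for the limiting measure. In the lattice case this holds because $M_0\ne0$, so that $\Gamma$ has no atoms, which also makes (7) continuous in the offset $na$. In particular, $h>0$ and $h\ge0$ give the same limit.

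Finally, let $\kappa,r\to\infty$, using (11). The lattice case gives (7). The non-lattice case gives (6), because $\int e^{-\lambda s}\Pr(\Gamma\ge-s)\,ds=\lambda^{-1}\mathbb Ee^{\lambda\Gamma}$. ∎

## Appendix C: Proof of Proposition 4

Suppose $Q$ is an optimizer of distinct swaps $(e,e')$ and $(f,f')$. By Lemma 1, there are $\lambda,\mu>0$ with

$$\lambda(s_{e'}-s_e)=\mu(s_{f'}-s_f)\quad\text{on }\Omega,\tag{13}$$

and none of the pair marginals involved is a product.

*Case 1: $e'\ne f'$.* Lemma 1(a) for the first swap shows that $Q_{f'}>0$. For the second swap it then gives $Q>0$. Take a mixed difference of (13) in the two coordinates of $e'$. Only $s_{e'}$ survives, so all its mixed differences vanish. Thus $Q_{e'}$ is a product, a contradiction.

*Case 2: $e'=f'$, and the path has at least three edges.* One of $e,f$ has an endpoint belonging neither to the other edge nor to $e'$. Varying this coordinate in (13) shows that the marginal on that edge is a product, a contradiction.

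*Case 3: $e'=f'=\{U,Y\}$, $e=\{X,Y\}$ and $f=\{X,U\}$.* Whenever $Q_{e'}(u,y)>0$, (13) gives

$$\lambda[s_e(x,y)-s_e(x',y)]=\mu[s_f(x,u)-s_f(x',u)]\quad\text{for all }x,x'.$$

The left sides determine $Q_{X|Y}(\cdot|y)$. So the random vector $Z=Q_{X|Y}(\cdot|Y)$ is almost surely a function of $U$ as well as of $Y$. It is non-constant, and $H(Z|X)>0$ because $Q_e>0$. Hence

$$I(U;Y)\ge H(Z)>I(X;Z)=I(X;Y),$$

contradicting Lemma 1(b).

The set where two distinct swaps have $h\ge0$ is compact. Any point of it with divergence at most $K_P$ would be an optimizer of both swaps. Its minimum divergence thus exceeds $K_P$, and the method of types completes the proof. ∎

## Appendix D: Proof of Theorem 5(b)

We use Sard's theorem and two standard facts. A real-analytic function on a connected analytic manifold either vanishes identically or has a null zero set. A smooth map between manifolds of equal dimension sends null sets to null sets.

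Fix a swap. By Remark 1 and Fubini's theorem, we may discard the nodes off its path. Write the remaining coordinates as $z_0,\dots,z_L$, from $U$ to $V$. Then $e$ is the $l$-th edge for some $l\ge2$. Parametrize

$$P_\psi(z)\propto\prod_{j=1}^L\psi_j(z_{j-1},z_j)$$

by matrices with positive entries. This parametrization is a surjective submersion. It therefore suffices to treat almost every $\psi$ in the set $\Theta$ where all $\psi_j$ are invertible. Put $N=\dim\Theta$.

Fix a set $\mathcal S\subseteq\mathcal X^2$ meeting every row and column, and two symbols $x\ne x'$. Put $\Omega=\{z:(z_0,z_L)\in\mathcal S\}$. Let $\mathcal M$ be the set of triples $(\psi,Q,\lambda)$, with $\psi\in\Theta$ and $\lambda\in\mathbb R$, such that:

- $Q$ has support $\Omega$;
- rows $x,x'$ of $Q_e$ are not proportional;
- $\log Q-\log P_\psi-\lambda g$ is constant on $\Omega$.

By Lemma 1, every optimizer gives a point with $h=0$ in one of these finitely many sets. Let $\pi$ be the projection onto $\psi$.

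*Step 1 ($\mathcal M$ is a manifold).* In the direction $(\dot\psi,Qf,\dot\lambda)$, the defining equation has differential

$$(\mathrm{Id}-\lambda M)f-\dot\lambda g-\sum_j\dot\psi_j/\psi_j\quad\text{modulo constants}.\tag{14}$$

We show that it is onto, even with $\dot\lambda=0$. Let a centered function $u$ be orthogonal to its range. Then the conditional expectation of $u$ given any path edge is zero, and $(\mathrm{Id}-\lambda M)u=0$. Thus $u=\lambda\Pi_{e'}u$ depends only on $(z_0,z_L)$.

Put $\rho_l=\psi_le^{-\lambda s_e}$ entrywise, and $\rho_j=\psi_j$ for $j\ne l$. Then

$$Q(z)\propto\mathbf 1_{\mathcal S}(z_0,z_L)\,e^{\lambda s_{e'}(z_0,z_L)}\prod_j\rho_j(z_{j-1},z_j).\tag{15}$$

Let $F$ be the matrix equal to $ue^{\lambda s_{e'}}$ on $\mathcal S$ and to zero elsewhere. The equation $\Pi_eu=0$ reads

$$(\psi_1\cdots\psi_{l-1})^{\mathsf T}F(\psi_{l+1}\cdots\psi_L)^{\mathsf T}=0.$$

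Invertibility gives $F=0$, so $u=0$. Hence $\mathcal M$ is an analytic manifold of dimension $N+1$, whose tangent space is the kernel of (14). Its slice $\{\lambda=1\}$ is an analytic manifold of dimension $N$.

*Step 2 (A flow along which $h$ is strictly concave).* Let $\mathsf E$ be the matrix with a single $1$, in position $(x,x')$, so that $\mathsf E^2=0$. In (15), make the replacement

$$(\rho_{l-1},\rho_l)\longmapsto\big(\rho_{l-1}(\mathrm{Id}-t\mathsf E),\ (\mathrm{Id}+t\mathsf E)\rho_l\big),$$

and call the results $\rho^t$ and $Q^t$. The product of the two matrices is unchanged. Hence so is the law of all coordinates other than $X$, and in particular $s_{e'}$.

Define $\psi_l^t=\rho_l^te^{\lambda s_e^t}$, where $s_e^t$ belongs to $Q^t$, and $\psi_j^t=\rho_j^t$ otherwise. For small $t$, the triple $(\psi^t,Q^t,\lambda)$ lies in $\mathcal M$. Since the matrices $\mathrm{Id}+t\mathsf E$ form a one-parameter group, this is an analytic local flow. Write $\partial$ for differentiation along it.

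Direct substitution shows that the flow changes $Q_e$ by moving mass $t\nu(y)$ from $(x',y)$ to $(x,y)$, where

$$\nu(y)=Q_e(x,y)\,\rho_l(x',y)/\rho_l(x,y)>0.$$

By (9), $\partial^2h<0$ throughout $\mathcal M$.

*Step 3 (Excluding $\lambda=1$).* The flow preserves the slice $\{\lambda=1\}$, so $h$ vanishes on no open subset of that slice. Its zero set there is null, and so is the image of this set under $\pi$.

*Step 4 (Excluding $\partial h=0$).* The set $\mathcal Z_0=\{\partial h=0\}$ is an $N$-dimensional analytic manifold transverse to the flow. Discard the critical values of $\pi|_{\mathcal Z_0}$. On each component where $h\not\equiv0$, also discard the image of $\{h=0\}$. All these sets are null.

Suppose an optimizer for a remaining $\psi$ gives a point $p=(\psi,Q,\lambda)\in\mathcal Z_0$. Then $h\equiv0$ on $\mathcal Z_0$ near $p$, and $\pi|_{\mathcal Z_0}$ is injective there. Strict concavity along the flow gives

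$$h<0\quad\text{on }\mathcal M\setminus\mathcal Z_0\text{ near }p.\tag{16}$$

Among distributions on $\Omega$ near $Q$, the gradient of $h$ is nonzero. So any nearby local minimizer of $D(\cdot\|P_\psi)$ on a level set of $h$ has a multiplier near $\lambda$, and gives a point of $\mathcal M$ near $p$. By (16) and injectivity, $Q$ is the only optimizer in a small closed ball around it.

For small $\eta>0$, minimize $D(\cdot\|P_\psi)$ over that ball subject to $h=\eta$. As $\eta\to0$, there are feasible points tending to $Q$. Every limit of minimizers is therefore an optimizer, and equals $Q$. The minimizers are thus eventually interior to the ball. They give points of $\mathcal M$ near $p$ with $h>0$, which is impossible.

*Step 5 (Regularity).* The remaining optimizers lie in the $N$-dimensional analytic manifold $\mathcal Z_1=\{h=0,\ \partial h\ne0\}$. Discard the critical values of $\pi|_{\mathcal Z_1}$.

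Suppose $f\in\mathcal H$ and $(\mathrm{Id}-\lambda M_0)f=0$. Then $(\mathrm{Id}-\lambda M)f=\dot\lambda g$ for some $\dot\lambda$. By (14), the vector $(0,Qf,\dot\lambda)$ is tangent to $\mathcal Z_1$ and is annihilated by $d\pi$. So $f=0$.

The second-order necessary condition for a minimum shows that $\mathrm{Id}-\lambda M_0$ is positive semidefinite. It is therefore positive definite. With Step 3 and Lemma 1(c), this proves regularity.

*Step 6 (Excluding lattices).* Cover the non-critical part of $\mathcal Z_1$ by countably many analytic sections $\psi\mapsto(\psi,Q^\psi,\lambda^\psi)$ over connected open sets $O$. Suppose the corresponding function $g^\psi$ is lattice on a set of positive measure.

There are only countably many integer-valued functions $v$ on $\Omega$. For one of them, the analytic condition $g^\psi\in\operatorname{span}(1,v)$ holds on a set of positive measure, hence throughout $O$. Fix $\psi^0\in O$, and mark its associated objects with a superscript $0$. Every $g^\psi$ is then a constant plus a nonzero multiple of $g^0$.

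Differentiating $h(Q^\psi)=0$ gives $\sum_zg^\psi(z)\,dQ^\psi(z)=0$. Thus $\mathbb E_{Q^\psi}g^0$ is constant on $O$, and equals zero.

For any tuple $\psi$ of positive matrices, invertible or not, define $\tilde Q^\psi\propto P_\psi e^{tg^0}\mathbf 1_\Omega$, with $t$ chosen so that $g^0$ has mean zero. Since $g^0$ takes both signs, $t$ is unique and analytic in $\psi$. On $O$ we have $\tilde Q^\psi=Q^\psi$. By analytic continuation, $h(\tilde Q^\psi)=0$ for every positive $\psi$.

Now consider $R\propto\mathbf 1_\Omega e^{s^0_{e'}}\prod_jr_j(z_j)$, with positive vectors $r_j$. This connected family approaches every point mass in $\Omega$, so some member has $\mathbb E_Rg^0=0$. That member equals $\tilde Q^\psi$ for $P_\psi\propto e^{s_e^0}\prod_jr_j(z_j)$.

Under $R$, the coordinate $X$ is independent of the rest, so $I(R_e)=0$. But $R_{e'}$ is a row and column rescaling of $Q^0_{e'}$, which is not a product because $I(Q^0_{e'})=I(Q^0_e)>0$. Hence $h(R)>0$, a contradiction. ∎

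## Appendix E: Proof of Theorem 6

*Step 1 (Upper bound).* Fix a swap and possible values $q,r$ of $\hat P_{e'},\hat P_Y$. The set

$$\mathcal K=\{R:R_{e'}=q,\ R_Y=r,\ I(R_e)\le I(q)\}$$

is compact and convex. If it is nonempty, let $Q$ minimize $D(\cdot\|P)$ over it. Csiszár's inequality [15] states that $D(R\|P)\ge D(R\|Q)+D(Q\|P)$ for $R\in\mathcal K$. Since $D(Q\|P)\ge J$, every sample with type in $\mathcal K$ satisfies $P^n\le e^{-nJ}Q^n$. Hence

$$\mathbb P(\hat P\in\mathcal K)\le e^{-nJ}\,q^n(\text{type class of }q).$$

Let $\Sigma(n,m)$ be the sum of $q^n(\text{type class of }q)$ over the types on $m$ symbols. By [16, Lemma 1], some distribution on binary strings of length $n$ gives every string at least $1/(2\sqrt n)$ times its maximum Bernoulli likelihood. Thus $\Sigma(n,2)\le2\sqrt n$. Separating one symbol gives

$$\Sigma(n,m)\le\Sigma(n,2)\max_{n'\le n}\Sigma(n',m-1),$$

and so $\Sigma(n,k^2)\le(4n)^{(k^2-1)/2}$. There are at most $(n+1)^{k-1}\le(4n)^{k-1}$ values of $r$. Summing over $q$, $r$ and the swaps proves (a).

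*Step 2 (Lower bound).* Suppose the optimizers with support $\Omega$ contain a smooth manifold of dimension $\ell\ge0$. Put $m=|\Omega|-1$. Since $\sigma>0$, there are local coordinates

$$(h,\alpha,\omega)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^{m-1-\ell}$$

in which this manifold is $\{h=0,\omega=0\}$. It minimizes the divergence on $\{h=0\}$, so $D(\cdot\|P)\le J+C(|h|+|\omega|^2)$ nearby.

For fixed $\kappa$ and small fixed $\epsilon$, the region

$$\kappa/n\le h\le2\kappa/n,\qquad|\alpha|\le\epsilon,\qquad|\omega|\le n^{-1/2}$$

has volume of order $n^{-1-(m-1-\ell)/2}$. Each of its points is within $O(1/n)$ of a type on $\Omega$, so there are at least $cn^m$ times this volume of such types. For large $\kappa$, all of them have $h>0$ and divergence at most $J+O(1/n)$. Stirling's formula gives

$$\mathbb P(h(\hat P)>0)\ge c\,n^{(\ell-1)/2}e^{-nJ}\tag{17}$$

for large $n$. Taking a dominant swap and $\ell=0$ proves (b).

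*Step 3 (An example).* Choose $\phi,\chi:\mathcal X\to\{\pm1\}$ such that $\phi$, $\chi$ and $\phi\chi$ each sum to zero. For $0<r<1$ and $\rho=2r/(1+r^2)$, let

$$P(u,x,y)=k^{-3}\big(1+\rho\phi(u)\phi(x)\big)\big(1+\rho\chi(x)\chi(y)\big).$$

Consider positive distributions $q(u,y)$ with uniform marginals and $\sum_u\phi(u)q(u,y)=0$ for all $y$. They form an open subset of an affine space of dimension $(k-1)(k-2)$. Put

$$Q(u,x,y)=k^{-1}q(u,y)\big(1+\rho\phi(u)\phi(x)\big)\big(1+r\chi(x)\chi(y)\big).$$

Then $Q_{UY}=q$ and $Q_{XY}=q_r$, where $q_r(x,y)=k^{-2}(1+r\chi(x)\chi(y))$. Since $(1\pm r)^2=(1+r^2)(1\pm\rho)$, we have $Q=(1+r^2)Pe^g$.

By Lemma 2 with $\lambda=1$, every such $q$ with $I(q)=I(q_r)$ gives an optimizer. The choice $q=q_r$ is allowed, so $J=\log(1+r^2)$. The differential of $I$ is nonzero there, as varying $r$ shows. The optimizers therefore contain a manifold of dimension $\ell=(k-1)(k-2)-1$.

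Exchanging $\phi$ and $\chi$ shows that the other swap has the same rate. So (17) proves (c). ∎

## Appendix F: Proof of Theorem 7

*Step 1 (Duality).* For a local swap, $-h_w(R)=H_R(Y|U)-H_R(Y|X)$, and $H_R(Y|U)=\min_W\mathbb E_R[-\log W(Y|U)]$. Fix $W$ and put $\mu(x,y)=\sum_uP(u,x,y)W(y|u)^\lambda$. Minimizing the resulting upper bound on $D(R\|P)-\lambda h_w(R)$ over $R_{U|XY}$ leaves

$$-H_R(X)-(1+\lambda)H_R(Y|X)-\mathbb E_R\log\mu(X,Y).$$

Now minimize over $R_{Y|X}$ and then over $R_X$. Each minimization uses $\min_p\sum p\log(p/v)=-\log\sum v$. The result is $-\log\Phi_\lambda(W)$, so

$$E_w(\lambda)=\min_R\,[D(R\|P)-\lambda h_w(R)].\tag{18}$$

In particular, $E_w$ is continuous and concave.

For $0<\lambda<1$, Step 1 of Appendix A applies to any minimizer $Q_\lambda$ in (18). If $Q_\lambda$ had a zero, (8) would let us change the objective by $(1-\lambda)t\log t+O(t)<0$. So $Q_\lambda>0$, and stationarity gives $Q_\lambda=Pe^{E_w(\lambda)+\lambda g}$. By Lemma 2, the minimizer is unique.

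The envelope theorem now gives $E_w'(\lambda)=-h_w(Q_\lambda)$, and likewise $E_w'(0)=-h_w(P)>0$. Hence $G_w>0$. If the maximum is attained at $\lambda<1$, then $h_w(Q_\lambda)=0$. Lemma 2 shows that $J_w=G_w$, with unique optimizer $Q_\lambda$. It is regular because

$$M=(\Pi_{UY}-\Pi_U)-(\Pi_{XY}-\Pi_X)\preceq\mathrm{Id}.$$

*Step 2 (Longer swaps).* Given any swap $\tau$, let $U'$ be the neighbor of $X$ on the path toward $U$, and let $w=(e,\{U',Y\})$. The chain rule gives

$$I(U;V)\le I(U';Y)+I(U;Y|U')+I(U;V|Y).$$

Therefore $h_\tau(R)\le h_w(R)+\Delta(R)$, where

$$\Delta(R)=D(R_{U|U'Y}\|P_{U|U'}\mid R_{U'Y})+D(R_{V|UY}\|P_{V|Y}\mid R_{UY}).$$

The Markov property, the chain rule and convexity give $D(R\|P)\ge D(R_{U'XY}\|P_{U'XY})+\Delta(R)$. With (18), we obtain for $0\le\lambda\le1$

$$D(R\|P)-\lambda h_\tau(R)\ge E_w(\lambda)+(1-\lambda)\Delta(R).\tag{19}$$

Thus $J_\tau\ge G_w$ and $K_P\ge G_P$. For subcritical $P$, Step 1 gives $K_P=G_P$.

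In that case, let $Q$ be an optimizer of a dominant $\tau$. Then $G_w=G_P$, and (19) at a maximizing $\lambda<1$ forces $\Delta(Q)=0$. So $h_w(Q)\ge0$, and $Q$ is also an optimizer of $w$. Proposition 4 gives $\tau=w$. This proves (a) and (b).

*Step 3 (Finite samples).* Agrawal [17, Thm. I.3] proved that the type $\hat p$ of $n'$ samples from a distribution $p$ on $k$ symbols satisfies

$$\mathbb Ee^{\lambda n'D(\hat p\|p)}\le(1-\lambda)^{-(k-1)},\qquad0\le\lambda<1.\tag{20}$$

Subcriticality and continuity give $\bar\lambda<1$. For $\tau$ and $w$ as in Step 2, choose $\lambda\le\bar\lambda$ with $E_w(\lambda)\ge K_P$. Then

$$\mathbb P(h_\tau(\hat P)\ge0)\le\mathbb E\exp\{\lambda n(h_w(\hat P)+\Delta(\hat P))\}.$$

Given the samples of $(U,U',X,Y)$, the second part of $n\Delta$ is a sum of at most $k^2$ independent terms $n'D(\hat p\|p)$. The same holds for the first part, given the samples of $(U',X,Y)$. By (20), integrating them out in this order costs a factor of at most $(1-\lambda)^{-2k^2(k-1)}$.

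Finally, change measure to $Q_\lambda$. Using (4), the bound $\beta\le D_{UY}-D_U$, and (20) given the samples of $U$, we get

$$\mathbb E_Pe^{\lambda nh_w(\hat P)}=e^{-nE_w(\lambda)}\,\mathbb E_{Q_\lambda}e^{\lambda n\beta(\hat P)}\le e^{-nE_w(\lambda)}(1-\lambda)^{-k(k-1)}.$$

Since $2k^2(k-1)+k(k-1)\le2k^3$, a union bound proves (c). ∎

## Appendix G: Proof of Proposition 9

Each $J_\tau$ is continuous in $P$ on the closed simplex. Lower semicontinuity follows from that of the divergence and from compactness. Upper semicontinuity follows by keeping an optimizer fixed. It therefore suffices to give a chain, possibly with zero probabilities, in which the stated swap has strictly the smallest rate.

Let $L=d-1$. Take independent uniform ternary variables $A_1,\dots,A_{L-1}$ and an independent uniform sign $B_2$. Independently, take uniform signs $(B_0,B_1)$ with correlation $2r/(1+r^2)$, where $0<r<1$. Define the chain

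$$Z_0=B_0,\quad Z_1=(B_1,A_1),\quad Z_j=(A_{j-1},A_j)\ \ (2\le j<L),\quad Z_L=(A_{L-1},B_2).$$

Each variable has at most nine values. Below, $R\ll P$ satisfies $h_\tau(R)\ge0$, and information quantities refer to $R$.

Suppose $\tau$ removes an edge whose endpoints share a ternary variable $A$. Under $P$, the variable $U$ is independent of $(Y,V)$. Hence

$$D(R\|P)\ge I(U;V)+D(R_A\|P_A)\ge H(A)+D(R_A\|P_A)=\log3.$$

Otherwise $e=\{Z_0,Z_1\}$ and $U=Z_j$ for some $j\ge2$. Write $B=(B_0,B_1)$. Since $I(U;B_0)\ge I(B_1;B_0)$,

$$D(R\|P)\ge D(R_U\|P_U)+D(R_B\|P_B)+I(R_B).$$

The minimum of the last two terms is a Rényi dependence measure studied in [19], and here it can be computed directly. Let $q$ be the law of two uniform signs with correlation $r$. Then $P_B=4q^2/(1+r^2)$, so these two terms equal

$$\log(1+r^2)+D(R_{B_0|B_1}\|q_{B_0|B_1}\mid R_{B_1})+D(R_{B_1|B_0}\|q_{B_1|B_0}\mid R_{B_0}).$$

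Thus $D(R\|P)\ge\log(1+r^2)$. Equality requires $R_B=q$, $R_U=P_U$ and $I(U;B_0)\ge I(q)$.

For $j=L$, equality is attained. Draw $B$ from $q$, draw $B_2$ from $B_0$ with correlation $r$, and leave the ternary variables independent and uniform.

For $2\le j<L$, the law $P_U$ is uniform on nine points. A uniform sign cannot be a function of such a variable. By compactness, their mutual information is bounded by a constant less than $\log2$. Since $I(q)\to\log2$ as $r\to1$, equality is impossible for $r$ near $1$.

As $\log(1+r^2)<\log3$, the swap that removes $\{Z_0,Z_1\}$ and inserts $\{Z_0,Z_L\}$ is the only dominant one. ∎
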